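# ON THE CONVERGENCE OF GENERALIZED SIMULATED ANNEALING ON A FINITE SET: A PROOF BY THE MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Del Moral and Miclo on generalized simulated annealing with time-dependent communication costs on a finite set. No functional inequality or spectral estimate is used: we follow the mass of one extremal subset. The inverse temperature is $K^{-1}\log t$, with $K$ above the limiting critical height. The logarithmic derivative of the invariant measure is assumed to be $o(t^{-c_t/K})$, where $c_t$ is the current critical height. We show that the density of the process with respect to the invariant measure tends to $1$ uniformly, so that the relative entropy tends to $0$. This condition is weaker, by a factor $\log t$, than the one used in the original proof. The hypotheses printed in the original statement differ from those used in its proof, and we show by examples that they are insufficient.

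**Key words.** simulated annealing, relative entropy, maximum principle

**AMS subject classifications.** 60J27, 90C59

**Introduction.** Consider a set $E$ with $n$ points, $2\le n<\infty$, and an irreducible Markov kernel $q$ on $E$. For $\gamma\ge0$ let $V_\gamma:E^2\to[0,\infty]$ be a communication cost, finite exactly where $q$ is positive. We are given Markov kernels $Q_{\gamma,\beta}$, of class $C^1$ in $(\gamma,\beta)\in\mathbb R_+^2$, such that for some constant $k>0$

$$
k^{-1}q(x,y)e^{-\beta V_\gamma(x,y)}\le Q_{\gamma,\beta}(x,y)\le k\,q(x,y)e^{-\beta V_\gamma(x,y)}. \tag{1}
$$

Reversibility is not assumed. The invariant probability of $Q_{\gamma,\beta}$ is denoted by $\pi_{\gamma,\beta}$. Two schedules $t\mapsto\gamma_t,\beta_t$ in $C^1(\mathbb R_+,\mathbb R_+)$ determine $Q_t=Q_{\gamma_t,\beta_t}$, $\pi_t=\pi_{\gamma_t,\beta_t}$, and a Markov process $X_t$ with generators $Q_t-I$. Its law $m_t$ solves $m_t'=m_tQ_t-m_t$, with $m_0$ arbitrary. The question is whether

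$$
\operatorname{Ent}_{\pi_t}(m_t)=\sum_{x\in E}m_t(x)\log\frac{m_t(x)}{\pi_t(x)}
$$

tends to $0$.

Del Moral and Miclo [3, Theorem 1] answered this question by extending the method of Miclo [13]. Their proof combines a lower bound on a log-Sobolev constant derived from Holley and Stroock [10], a comparison theorem for such constants, an entropy dissipation inequality, and a lemma of Stroock. Fixed costs had been treated by Trouvé [14] through large deviations, and by Chiang and Chow [2], who obtained pointwise asymptotics of $m_t$. For time-dependent potentials in the reversible case, see Frigerio and Grillo [7] and Löwe [12].

The shortest alternative we know is the $L^2$ method of [10], extended to nonreversible chains by Deuschel and Mazza [4], which can be adapted to (1). It first bounds the stationary flows, then converts these bounds into a Poincaré inequality for a Dirichlet form, and concludes in $L^2(\pi_t)$. We keep the first step only, and conclude in the uniform norm. Among recent works, Erb [5] bounds the mixing time of inhomogeneous chains by evolving sets, and He et al. [8] bound the reverse entropy for reversible annealing by a transport cost.

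The idea of our proof is the following. Plot the points $(\pi_t(A),\,m_t(A)-\pi_t(A))$ for $A\subset E$. Take a concave polygon with a corner above every abscissa $\pi_t(A)$, and shrink it vertically until it touches one of these points. The corner forces the density $m_t/\pi_t$ to be larger on the touching set than off it, by a definite amount. Mass must therefore leave this set.

Bounding the masses of sets by a concave function is an idea of Lovász and Simonovits [11], and balance across cuts is used in a related way for consensus systems by Hendrickx and Tsitsiklis [9]. The estimates of [11] and [5] involve the square of the conductance, which here would double the critical height. Placing a corner at each $\pi_t(A)$ gives a rate linear in the conductance, and we have not found this device elsewhere. It costs a factor $2^n$, which is harmless because $E$ is fixed.

Sections 1.1 and 1.2 contain the whole proof. Section 1.3 compares our Theorem 1 with that of [3]. The latter is false as printed, since its hypotheses are not those its proof uses. We prove the statement which that proof establishes, under a weaker growth condition and with a stronger conclusion. Section 2 gives two consequences, for fixed costs and for convergent costs.

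## 1. General results.

We first fix $(\gamma,\beta)$ and estimate the stationary flow out of a set. We then let the parameters move. A *cut* means a subset of $E$ other than $\emptyset$ and $E$.

### 1.1. Estimates on the invariant measure.

In this subsection $Q=Q_{\gamma,\beta}$ and $\pi=\pi_{\gamma,\beta}$. An *$x$-graph* is a set of arrows $y\to z$ with $q(y,z)>0$, one leaving each $y\ne x$ and none leaving $x$, such that following the arrows always leads to $x$. Let $G(x)$ be the set of $x$-graphs, and let $Q(g)$ be the product of $Q(y,z)$ over the arrows of $g$. The classical tree formula [1], [6, Chapter 6] reads

$$
\pi(x)=\frac{R(x)}{\sum_z R(z)},\qquad R(x)=\sum_{g\in G(x)}Q(g). \tag{2}
$$

Indeed, $R(x)\sum_{y\ne x}Q(x,y)=\sum_{y\ne x}R(y)Q(y,x)$, because each side is the total weight of the loopless graphs that have one arrow leaving every point and a single cycle, which passes through $x$.

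The virtual energy and its normalized version are

$$
V_\gamma(x)=\min_{g\in G(x)}\sum_{(y\to z)\in g}V_\gamma(y,z),\qquad W_\gamma(x)=V_\gamma(x)-\min_z V_\gamma(z).
$$

By (1), $R(x)$ lies between two constant multiples of $e^{-\beta V_\gamma(x)}$. Hence, for some $C$ depending only on $q$ and $k$,

$$
C^{-1}e^{-\beta W_\gamma(x)}\le\pi(x)\le Ce^{-\beta W_\gamma(x)}. \tag{3}
$$

Put $H_\gamma(u,v)=\min\{W_\gamma(u)+V_\gamma(u,v),\ W_\gamma(v)+V_\gamma(v,u)\}$. The critical height of [3], written in terms of $W_\gamma$, is

$$
c(\gamma)=\max_{x\ne y}\Big(\min_p\max_i H_\gamma(p_{i-1},p_i)-W_\gamma(x)-W_\gamma(y)\Big),
$$

where $p$ runs over the finite sequences from $x$ to $y$. The stationary flow out of a cut $A$ is

$$
F(A)=\sum_{x\in A,\ y\notin A}\pi(x)Q(x,y).
$$

Since $\pi$ is invariant, $F(A)=F(A^c)$.

LEMMA 1. *There is $\kappa>0$, depending only on $q$ and $k$, such that for every cut $A$*

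$$
F(A)\ge\kappa\,e^{-\beta c(\gamma)}\,\pi(A)\pi(A^c).
$$

*Proof.* Let $x\in A$ and $y\notin A$. An optimal sequence from $x$ to $y$ crosses the cut. So there are points $u,v$ on opposite sides with

$$
W_\gamma(u)+V_\gamma(u,v)\le c(\gamma)+W_\gamma(x)+W_\gamma(y).
$$

In particular $q(u,v)\ge q_*$, the least positive entry of $q$. The product $\pi(u)Q(u,v)$ is a term of $F(A)$ or of $F(A^c)$. By (1) and (3),

$$
F(A)\ge\pi(u)Q(u,v)\ge k^{-1}C^{-3}q_*\,e^{-\beta c(\gamma)}\,\pi(x)\pi(y).
$$

Sum over the pairs $(x,y)$, of which there are at most $n^2$. $\square$

### 1.2. Uniform and relative entropy convergence.

Our polygon is a sum of tent functions, one for each cut $B$:

$$
\psi(s)=\sum_B\min\{s\,\pi(B^c),\ (1-s)\,\pi(B)\},\qquad 0\le s\le1.
$$

The tent indexed by $B$ is concave, vanishes at $0$ and $1$, and has slope decreasing by $1$ at $s=\pi(B)$. It is at most $s(1-s)$, as one sees by averaging the two entries of the minimum with weights $1-s$ and $s$. Equality holds at $s=\pi(B)$. Thus $\psi$ is concave and, writing $\Psi(A)=\psi(\pi(A))$, we have for every cut $A$

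$$
\psi'(\pi(A)-)-\psi'(\pi(A)+)\ge1,\qquad \pi(A)\pi(A^c)\le\Psi(A)\le2^n\pi(A)\pi(A^c). \tag{4}
$$

For a probability $m$ on $E$ define

$$
M=\max_{A\text{ cut}}\frac{m(A)-\pi(A)}{\Psi(A)}.
$$

The numerator changes sign when $A$ is replaced by $A^c$, so $M\ge0$. By definition,

$$
m(B)-\pi(B)\le M\psi(\pi(B))\qquad\text{for all }B\subset E, \tag{5}
$$

the cases $B=\emptyset$ and $B=E$ being trivial. Apply (5) to $\{x\}$ and to its complement, and then use $\log u\le u-1$. We obtain

$$
\max_x\Big|\frac{m(x)}{\pi(x)}-1\Big|\le2^nM,\qquad \operatorname{Ent}_\pi(m)\le\sum_x\pi(x)\Big(\frac{m(x)}{\pi(x)}-1\Big)^2\le4^nM^2. \tag{6}
$$

So it is enough to make $M$ small. The next lemma is the maximum principle on which the proof rests.

LEMMA 2. *If the cut $A$ attains the maximum defining $M$, then $(mQ-m)(A)\le-MF(A)$.*

*Proof.* Set $s=\pi(A)$, $a=1+M\psi'(s-)$ and $b=1+M\psi'(s+)$. By (4), $a-b\ge M$. Inequality (5) is an equality for $A$. Compare it with (5) for $A\setminus\{x\}$ and for $A\cup\{y\}$, where $x\in A$ and $y\notin A$. Concavity gives

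$$
\begin{aligned}
m(x)&\ge\pi(x)+M\big(\psi(s)-\psi(s-\pi(x))\big)\ge a\,\pi(x),\\
m(y)&\le\pi(y)+M\big(\psi(s+\pi(y))-\psi(s)\big)\le b\,\pi(y).
\end{aligned}
$$

Therefore

$$
(mQ-m)(A)=\sum_{x\in A,\ y\notin A}\big(m(y)Q(y,x)-m(x)Q(x,y)\big)\le bF(A^c)-aF(A)\le-MF(A).\quad\square
$$

Now let $F_t,\Psi_t,M_t$ be the quantities attached to $Q_t,\pi_t,m_t$. By (2), $\pi_t$ is positive and of class $C^1$. Put

$$
\delta_t=\max_x\Big|\frac{d}{dt}\log\pi_t(x)\Big|,\qquad\lambda_t=\min_{A\text{ cut}}\frac{F_t(A)}{\Psi_t(A)}.
$$

Lemma 1 and (4) show that

$$
\lambda_t\ge2^{-n}\kappa\,e^{-\beta_tc(\gamma_t)}. \tag{7}
$$

PROPOSITION 1. *For any $C^1$ schedules, $M_t$ is locally Lipschitz and, for almost every $t$,*

$$
M_t'\le-\lambda_tM_t+2\delta_t(1+M_t). \tag{8}
$$

*If $\delta_t/\lambda_t\to0$ and $\int^\infty\lambda_t\,dt=\infty$, then $M_t\to0$.*

*Proof.* We have $|\pi_t'(B)|\le\delta_t\pi_t(B)$ for every set $B$. Each term of $\Psi_t(A)$ is the minimum of two products of two such masses. Hence $\Psi_t(A)$ is locally Lipschitz, with $|\Psi_t'(A)|\le2\delta_t\Psi_t(A)$ almost everywhere. It follows that $M_t$ is locally Lipschitz too. Moreover, by (4),

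$$
|\pi_t'(A)|=|\pi_t'(A)\pi_t(A^c)-\pi_t(A)\pi_t'(A^c)|\le2\delta_t\Psi_t(A).
$$

Take a time $t>0$ at which $M$ and all the $\Psi(B)$ are differentiable and these bounds hold. Let $A$ be a maximizing cut at that time. The function $u\mapsto M_u\Psi_u(A)-m_u(A)+\pi_u(A)$ is nonnegative and vanishes at $t$, so its derivative at $t$ is zero. By Lemma 2,

$$
M_t'\Psi_t(A)=m_t'(A)-\pi_t'(A)-M_t\Psi_t'(A)\le-M_tF_t(A)+2\delta_t(1+M_t)\Psi_t(A).
$$

Dividing by $\Psi_t(A)$ gives (8).

For the last assertion fix $\varepsilon\in(0,1)$. For large $t$ we have $4\delta_t\le\varepsilon\lambda_t$, and (8) yields $M_t'\le-\frac12\lambda_t(M_t-\varepsilon)$. So $(M_t-\varepsilon)\exp(\frac12\int_0^t\lambda_u\,du)$ is eventually nonincreasing, and $\limsup M_t\le\varepsilon$. $\square$

It remains to insert the logarithmic schedule.

THEOREM 1. *Assume (1), and suppose that for two nonnegative functions $d_1,d_2$*

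$$
\max_x|\partial_\beta\log\pi_{\gamma,\beta}(x)|\le d_1(\gamma),\qquad\max_x|\partial_\gamma\log\pi_{\gamma,\beta}(x)|\le d_2(\beta). \tag{9}
$$

*Let $\gamma_t\to\infty$, and let $\beta_t=K^{-1}\log t$ for large $t$, where $K>0$ and $K>c:=\limsup_{\gamma\to\infty}c(\gamma)$. If*

$$
\Big(\frac{d_1(\gamma_t)}t+d_2(\beta_t)\,|\gamma_t'|\Big)\,t^{c(\gamma_t)/K}\longrightarrow0, \tag{10}
$$

*then for every initial law*

$$
\lim_{t\to\infty}\max_x\Big|\frac{m_t(x)}{\pi_t(x)}-1\Big|=0\qquad\text{and}\qquad\lim_{t\to\infty}\operatorname{Ent}_{\pi_t}(m_t)=0.
$$

*Proof.* For large $t$, (7) gives $\lambda_t\ge2^{-n}\kappa\,t^{-c(\gamma_t)/K}\ge2^{-n}\kappa/t$, so $\int^\infty\lambda_t\,dt=\infty$. By (9), $\delta_t\le d_1(\gamma_t)/(Kt)+d_2(\beta_t)|\gamma_t'|$, so (10) gives $\delta_t/\lambda_t\to0$. Proposition 1 and (6) conclude the proof. $\square$

### 1.3. Discussion of the assumptions.

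Nothing in this subsection is needed for the proof above.

*Remark* 1. Let $\partial$ stand for $\partial_\beta$ or $\partial_\gamma$. By (2), $\partial\log\pi_{\gamma,\beta}(x)$ is the difference of two weighted averages of the numbers $\partial\log Q_{\gamma,\beta}(g)$, $g\in\bigcup_zG(z)$. It is therefore bounded by the oscillation of these numbers. Thus conditions (6) and (7) of [3], which are the ones checked there in practice, imply our (9). It also suffices to bound $|\partial\log Q_{\gamma,\beta}(x,y)|$ for $x\ne y$ with $q(x,y)>0$.

*Remark* 2. The proof in [3] uses (9), together with (10) multiplied by $\log t$. The latter is the condition $B_t/A_t\to0$ in the notation of that paper. Theorem 1 therefore contains everything that proof establishes. The statement printed in [3] has the following two hypotheses instead.

(i) The functions $d_1,d_2$ bound $|\partial_\beta\mu_{\gamma,\beta}|$ and $|\partial_\gamma\mu_{\gamma,\beta}|$, where $\mu_{\gamma,\beta}$ is the invariant probability for the jump rates $q\,e^{-\beta V_\gamma}$.

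(ii) $\big(d_1(\gamma_t)/t+d_2(\beta_t)|\gamma_t'|\big)\,t^{c/K}\log t\to0$.

Condition (ii) implies (10) whenever $t^{(c(\gamma_t)-c)/K}=O(\log t)$. This holds, for instance, if $c(\gamma_t)\le c+O(1/\log t)$. It also implies (10) if $c$ is taken to be $\sup_\gamma c(\gamma)$, as in [3, Corollary 2].

The examples below show that each of the three changes is needed: $\pi$ for $\mu$, $c(\gamma_t)$ for $c$, and the logarithm in (9). In all of them $E=\{1,2\}$, $q\equiv\frac12$, the diagonal costs are zero, and (1) holds with $k=2$.

*Examples.*

1. *The measure $\mu$ cannot replace $\pi$.* Let $V_\gamma(1,2)=V_\gamma(2,1)=v(\gamma)$, with $v\ge0$ of class $C^1$, and
$$
Q_{\gamma,\beta}(1,2)=\tfrac14(2+\sin\gamma)\,e^{-\beta v(\gamma)},\qquad Q_{\gamma,\beta}(2,1)=\tfrac14e^{-\beta v(\gamma)}.
$$
Then $c(\gamma)=v(\gamma)$, the measure $\mu$ is uniform, and $\pi_{\gamma,\beta}(2)=(2+\sin\gamma)/(3+\sin\gamma)$. Condition (9) holds with $d_1=d_2=1$. For $K=1$ and large $t$ the forward equation gives
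$$
|m_t'(2)|\le t^{-v(\gamma_t)}\,|m_t(2)-\pi_t(2)|.
$$
Suppose that $\gamma_t\to\infty$ and $\liminf\gamma_t'\,t^{v(\gamma_t)}>0$. Then the entropy does not tend to $0$. Otherwise $m_t-\pi_t\to0$ by Pinsker's inequality, so the derivative of $m_t(2)$ with respect to $\gamma_t$ tends to $0$. This is impossible, since $\pi_t(2)$ takes both values $\frac12$ and $\frac34$ in every period of the sine.

   Now take $v=0$ and $\gamma_t=t$. As $\mu$ is constant, (i) and (ii) hold with $d_1=1$ and $d_2(\beta)=e^{-\beta}$, yet convergence fails. The same choice, with $d_1=d_2=1$ in (9), shows that boundedness would not suffice in (10).

2. *The limit $c$ cannot replace $c(\gamma_t)$.* In the same family take $v(\gamma)=(\log(e+\gamma))^{-1/2}$, and $\gamma_t=t/\log^2t$ for large $t$. Then $c=0$, and (9), (i) and (ii) all hold with $d_1=d_2=1$. But $t^{v(\gamma_t)}\ge e^{\sqrt{\log t}}$ for large $t$, so $\gamma_t'\,t^{v(\gamma_t)}\to\infty$ and convergence fails.

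3. *The logarithm is needed, even if $\mu=\pi$.* Let $Q_{\gamma,\beta}(2,1)=\frac12$ and $Q_{\gamma,\beta}(1,2)=\frac12e^{-\beta v(\gamma)}$, with costs $0$ and $v(\gamma)$, where
$$
v(\gamma)=1+\gamma^{1/2}\big((\sin\gamma^{3/4})^+\big)^2.
$$
Here $c(\gamma)=0$ and $\mu(2)=\pi(2)=1/(1+e^{\beta v})$. Since $|v'|\le2v$ and $v\ge1$, condition (i) holds with $d_1=v$ and $d_2(\beta)=4e^{-3\beta/4}$. Condition (ii) holds for $K=2$ and $\gamma_t=t^{4/3}$.

   Let $t$ be large with $\sin t=1$. On $[t-3,t-2]$ we have $v(\gamma_u)=1$. The inequality $m_u'(2)\ge\frac12e^{-\beta_uv(\gamma_u)}-m_u(2)$ then gives $m_t(2)\ge\frac12e^{-3}t^{-1/2}$. On the other hand $\log(1/\pi_t(2))\ge t^{2/3}$. Hence $\operatorname{Ent}_{\pi_t}(m_t)\ge\frac12e^{-3}t^{1/6}-\log2$, which is unbounded.

## 2. Applications.

We finish with the two situations to which the convergence theorem is applied in [3].

### 2.1. Fixed communication costs.

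The genetic algorithms of [3, section 2.1] have kernels that do not depend on $\gamma$. In this case (8) also gives a rate. We write $W$ and $c$ for the normalized virtual energy and the critical height. Locating the zeros of $W$ is a separate combinatorial problem, which we do not revisit.

COROLLARY 1. *Assume (1), with kernels $Q_\beta$ and a cost $V$ independent of $\gamma$. Suppose that $\partial_\beta\log Q_\beta(x,y)$ is bounded for large $\beta$ whenever $x\ne y$ and $q(x,y)>0$. If $\beta_t=K^{-1}\log t$ for large $t$, with $K>\max(c,0)$, then*

$$
\max_x\Big|\frac{m_t(x)}{\pi_t(x)}-1\Big|=O(t^{c/K-1}),\qquad\operatorname{Ent}_{\pi_t}(m_t)=O(t^{2(c/K-1)}).
$$

*For large $t$, $P(X_t=x)$ lies between two positive constant multiples of $t^{-W(x)/K}$.*

*Proof.* Put $\theta=c/K<1$. By Remark 1, $\delta_t=O(1/t)$. So (7) and (8) provide $a,b>0$ such that

$$
M_t'+at^{-\theta}M_t\le b/t
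$$

for almost every $t\ge t_0$. Increase $t_0$ so that $(1-\theta)t_0^{\theta-1}\le a/2$. For $D\ge2b/a$, the function $N_t=Dt^{\theta-1}$ satisfies the reverse inequality on $[t_0,\infty)$. If $D$ is also large enough that $N_{t_0}\ge M_{t_0}$, Gronwall's lemma gives $M_t\le N_t$ for $t\ge t_0$. The assertions now follow from (6) and (3). $\square$

### 2.2. Convergent communication costs.

In mean cost optimization the cost $V_\gamma$ approximates a limiting cost. Part 1 of the next statement is the uniform version of [3, Theorem 2].

COROLLARY 2. *Suppose that the assumptions of Theorem 1 hold.*

1. *Let $\bar Q_\beta$ be Markov kernels with the same zeros as $q$ and with invariant probabilities $\rho_\beta$. If $Q_t(x,y)/\bar Q_{\beta_t}(x,y)\to1$ whenever $q(x,y)>0$, then $m_t/\rho_{\beta_t}\to1$ uniformly and $\operatorname{Ent}_{\rho_{\beta_t}}(m_t)\to0$.*

2. *If $V_{\gamma_t}(x,y)\to V(x,y)<\infty$ whenever $q(x,y)>0$, then $P(X_t\in V^\star)\to1$, where $V^\star$ is the set of minimizers of the virtual energy of $V$.*

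*Proof.* In the first case $Q_t(g)/\bar Q_{\beta_t}(g)\to1$ for every $x$-graph $g$. By (2), $\pi_t/\rho_{\beta_t}\to1$. Theorem 1 gives $m_t/\rho_{\beta_t}\to1$, and the convergence of the entropy follows.

In the second case $W_{\gamma_t}(x)$ has a positive limit for each $x\notin V^\star$. For such $x$, (3) gives $\pi_t(x)\to0$, and hence $m_t(x)\to0$ by Theorem 1. $\square$
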